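\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{bound}{Bound}
\newtheorem{fact}{Fact}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}

\newcommand{\p}{{\rm P}}
\newcommand{\e}{{\rm E}}
\newcommand{\av}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cI{{\cal I}}
\def\cW{{\cal W}}

\title{The sum capacity of the low-noise BSSC, and of all low-noise\\ binary-input binary-output broadcast channels, up to $o(\eps)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for every two-receiver broadcast channel with a binary input, binary outputs and crossover probabilities at most $\eps$, the sum capacity exceeds Marton's sum rate by $o(\eps)$ as $\eps\to0$. For the binary skew-symmetric channel (BSSC) with crossover probability $\eps$, Marton's bound and the UV outer bound are $(\frac12\ln 2+o(1))\eps$ apart. In this limit the outer bound therefore accounts for all but a vanishing fraction of the gap, and the sum capacity is $\ln2-\frac\eps2\ln(2e\ln\frac1\eps)+o(\eps)$ nats. The converse uses an auxiliary receiver whose noise depends on the code. The case $\eps=\frac12$ remains open.
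\end{abstract}

\section{Introduction}

In a broadcast channel \cite{cov72}, a sender with input $X$ has an independent message for each of two receivers, who observe $Y$ and $Z$. Let $C$ denote the sum capacity, the supremum of $R_1+R_2$ over achievable rate pairs. All rates below are in nats. The two classical bounds on the capacity region are the following.

\begin{bound}
\label{bd:inner}
\cite{mar79} If $(U,V,W)\to X\to(Y,Z)$ is a Markov chain, every rate pair satisfying
\begin{align*}
R_1&\le I(U,W;Y),\qquad R_2\le I(V,W;Z),\\
R_1+R_2&\le\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W)
\end{align*}
is achievable.
\end{bound}

\begin{bound}
\label{bd:outer}
\cite{nae07,naw08} (UV bound) Every achievable rate pair satisfies
\begin{align*}
R_1&\le I(U;Y),\qquad R_2\le I(V;Z),\\
R_1+R_2&\le\min\{I(U;Y)+I(X;Z|U),\ I(V;Z)+I(X;Y|V)\}
\end{align*}
for some Markov chain $(U,V)\to X\to(Y,Z)$.
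\end{bound}

\emph{Randomized time division} \cite{hap79,nae07} is the case of Bound \ref{bd:inner} in which the alphabet of $W$ is split into two parts. On $\cW_1$ one takes $U=X$ and $V$ constant, and on $\cW_2$ one takes $V=X$ and $U$ constant. Its largest sum rate is
\[
R^*=\max\Big[\min\{I(W;Y),I(W;Z)\}+\sum_{w\in\cW_1}p(w)I(X;Y|W=w)+\sum_{w\in\cW_2}p(w)I(X;Z|W=w)\Big].
\]

We study channels in which $X$, $Y$ and $Z$ are all binary. Such a channel is described by the four crossover probabilities
\[
y_x=\p(Y\ne x|X=x),\qquad z_x=\p(Z\ne x|X=x),\qquad x\in\{0,1\}.
\]
The binary skew-symmetric channel BSSC$(\eps)$ has $y_0=z_1=\eps$ and $y_1=z_0=0$.

Jog and Nair \cite{jon09}, using the perturbation method of \cite{goa09}, proved an inequality conjectured in \cite{naw08}. It shows that Marton's sum rate for BSSC$(\frac12)$ equals $R^*$. This is $0.3616$ bits, whereas Bound \ref{bd:outer} gives $0.3725$ bits, and they asked which bound is responsible for the difference. Marton's sum rate was later shown to equal $R^*$ for every channel with a binary input \cite{gjnw13}.

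Each bound is now known to be loose for some channels. Bound \ref{bd:outer} is loose for certain products and sums of channels \cite{ggny14,gln26}, and auxiliary receivers give sharper outer bounds \cite{gon22,gln}. Bound \ref{bd:inner} is loose for a channel with a large input alphabet \cite{hll26}, and that paper leaves binary inputs open. The general characterization in \cite{sas26} uses auxiliary alphabets of unbounded size. We know of no converse that meets $R^*$ for a BSSC$(\eps)$ with $0<\eps<1$, either exactly or up to an error of smaller order than the gap between the two bounds.

We give a converse of the second kind when the noise is small. Write $L=\ln(1/\eps)$.

\begin{theorem}
\label{th:main}
There are absolute constants $K$ and $\eps_0>0$ with the following property. If a broadcast channel has a binary input and binary outputs, and its four crossover probabilities are at most $\eps\le\eps_0$, then
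\[
R^*\le C\le R^*+K\eps\,\frac{(\ln L)^{5/4}}{L^{1/4}} .
\]
\end{theorem}

\begin{corollary}
\label{co:bssc}
Let $R_{UV}$ be the largest sum rate in Bound \ref{bd:outer}. For BSSC$(\eps)$, as $\eps\to0$,
\[
C=R^*+o(\eps)=\ln2-\frac\eps2\ln(2eL)+o(\eps),\qquad R_{UV}=\ln2-\frac\eps2\ln(eL)+o(\eps).
\]
In particular $(C-R^*)/(R_{UV}-R^*)\to0$.
\end{corollary}

These results are asymptotic. We do not prove $C=R^*$ for any fixed BSSC. The error term decays slowly, and it gives no new numerical bound at $\eps=\frac12$.

Here is the idea for BSSC$(\eps)$. In the best randomized time division, a position that serves $Z$ rarely carries a $1$, and a position that serves $Y$ rarely carries a $0$. Bound \ref{bd:outer} counts these rare symbols as if they could also serve the other receiver. They fill a fraction of order $1/L$ of the positions, and each is worth about $\eps L$, which explains the size of the gap.

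To rule out this double use, we take a code and add extra errors only at the rare symbols. If a position is used twice, an extra error there cannot be located even when one of the two messages is known. It then adds about $L$ nats to each of the two conditional equivocations, but at most about $L$ nats to the joint equivocation. Enough such errors would make the conditional mutual information between the messages negative.

Using the nonnegativity of this mutual information at an auxiliary receiver is in the spirit of Gohari and Nair \cite{gon22}. Their receiver is a fixed memoryless channel, while ours depends on the code and on the transmitted codeword. The derivative formulas in Claim \ref{cl:der} are of the kind used for EXIT functions \cite{mmru09}. The choice of a stable noise level in Section \ref{se:end} resembles the argument in \cite{mon08}.

The proof has five parts.
\begin{enumerate}
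\item We write both outputs as one-sided corruptions of a common bit $S$, and put $R^*$ in dual form.
\item We interpolate between $S$, $Y$ and $Z$. For a code that beats randomized time division, the messages are nearly independent given any interpolated output.
\item We bound the excess over $R^*$ by an \emph{overlap}, which measures the double use of positions.
\item We bound the overlap with the code-dependent auxiliary receiver.
\item We choose a noise level at which the error terms of that bound are small.
\end{enumerate}

\section{Main}

We write $\bar x=1-x$ and $\lambda=\ln L$, and $h$ is the binary entropy function. Throughout, $\eps$ is smaller than a suitable absolute constant, and all constants in $O(\cdot)$ are absolute. The inequality $R^*\le C$ follows from Bound \ref{bd:inner}, so only the converse has to be proved.

\subsection{A normal form}

\begin{fact}
\label{fa:normal}
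It suffices to prove the upper bound of Theorem \ref{th:main} for channels $X\to S\to(Y,Z)$ of the following form.
\begin{itemize}
\item $S$ is binary, and $\p(S\ne x|X=x)=k_x\le\eps$.
\item $Y$ is obtained from $S$ by changing a $0$ to a $1$ with probability $\nu_0$.
\item $Z$ is obtained from $S$ by changing a $1$ to a $0$ with probability $\nu_1$.
\item $\eps/L^2\le\nu_0,\nu_1\le2\eps$.
\end{itemize}
\end{fact}

\begin{proof}
If both crossover probabilities of one receiver are at least those of the other, the channel is degraded. Then $C$ is the capacity of the better receiver, and $C=R^*$.

Otherwise we may assume $y_0>z_0$ and $z_1>y_1$. Put
\[
k_0=z_0,\quad k_1=y_1,\quad \nu_0=y_0-z_0+\eps/L^2,\quad \nu_1=z_1-y_1+\eps/L^2 .
\]
This changes each crossover probability by at most $2\eps/L^2$. The old and new outputs can be coupled so that they differ in each position with at most this probability. Hence the mutual information between any variable at the sender and $n$ outputs changes by at most $nh(2\eps/L^2)=O(n\eps/L)$.

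Recall that $C=\sup\frac1n[I(U;Y^n)+I(V;Z^n)]$, where the supremum is over $n$, independent $U,V$, and $p(x^n|u,v)$. So both $C$ and $R^*$ change by $O(\eps/L)$, which the error term of the theorem absorbs.
\end{proof}

From now on the channel has this form. The class is preserved when we exchange $0$ with $1$ and, at the same time, the two receivers and their messages. We call the result of this exchange the \emph{mirror image} of a definition or statement.

For $\p(S=1)=x\in[0,1]$, let $f_Y(x)=H(S|Y)$. This function is concave, and
\[
f_Y(x)=\nu_0\bar x\,\kappa(x)+x\ln\Big(1+\frac{\nu_0\bar x}{x}\Big),\qquad
\kappa(x)=\ln\Big(1+\frac{x}{\nu_0\bar x}\Big).
\]
Note that $e^{-\kappa(x)}=\p(S=0|Y=1)$.

We parametrize input distributions by $x=\p(S=1)\in\cI=[k_0,1-k_1]$. Let $I_S(x)$, $I_Y(x)$, $I_Z(x)$ be the mutual informations between $X$ and $S$, $Y$, $Z$. Define
\[
F_Y=I_S-I_Y,\qquad F_Z=I_S-I_Z,\qquad \Delta=F_Y-F_Z=I_Z-I_Y .
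\]

\begin{observation}
\label{ob:est}
The following statements and their mirror images hold.
\begin{enumerate}
\item[(a)] $\nu_0\bar x\kappa(x)\le f_Y(x)\le\nu_0\bar x(\kappa(x)+1)$.
\item[(b)] $\kappa(x)\ge L-3\lambda$ for $x\ge L^{-2}$.
\item[(c)] $f_Y(x)\le\nu_0\bar xL+O(\eps\lambda)$ for all $x$, and $f_Y(x)=O(\eps/L)$ for $\bar x\le L^{-2}$.
\item[(d)] On $\cI$, the function $F_Y$ is nonnegative and concave. The difference $f_Y-F_Y$ is affine, and $0\le f_Y-F_Y\le O(\eps\lambda)$.
\end{enumerate}
Part (a) follows from the formula for $f_Y$. Parts (b) and (c) follow from $\ln(x/\nu_0)\le\kappa(x)\le\ln(1/(\nu_0\bar x))$. For (d), note that $F_Y=I(X;S|Y)=f_Y-H(S|X,Y)$. The last term is the affine interpolation between $f_Y(k_0)$ and $f_Y(1-k_1)$. The first of these is $O(\eps\lambda)$ because $k_0\le L^2\nu_0$, and the second is $O(\eps/L)$ by (c).
\end{observation}

Let $\Delta_+$ and $\Delta_-$ be the positive and negative parts of $\Delta$, and let $x_W=\p(S=1|W)$. In the definition of $R^*$ it is best to put $w$ in $\cW_2$ exactly when $\Delta(x_w)>0$. Therefore $R^*=\max_{p\in\cI}R(p)$, where
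\begin{equation}
\label{eq:Rp}
R(p)=\max_{\e x_W=p}\ \min\big\{I_Y(p)+\e\Delta_+(x_W),\ I_Z(p)+\e\Delta_-(x_W)\big\}.
\end{equation}

\begin{claim}
\label{cl:dual}
Let $p\in[\frac13,\frac23]$. Then $R(p)\ge I_S(p)-O(\eps\lambda)$. Moreover, there are $\alpha\in[0,1]$ and an affine function $\ell(x)=\ell_0\bar x+\ell_1x$ with $\ell_0,\ell_1\ge0$ such that
\begin{gather}
\alpha\Delta\le\ell\quad\text{and}\quad-\bar\alpha\Delta\le\ell\quad\text{on }\cI,\label{eq:line}\\
R(p)\le\alpha I_Y(p)+\bar\alpha I_Z(p)+\ell(p)\le R(p)+O(\eps^2L).\label{eq:value}
\end{gather}
\end{claim}

\begin{proof}
Let $x_W$ have mean $p$ and take the values $1/L$ and $1-1/L$. The first value has probability $\bar p+O(1/L)$. By Observation \ref{ob:est}, $\Delta(1/L)\ge\nu_0L-O(\eps\lambda)$. Hence
\[
\e\Delta_+(x_W)\ge\nu_0\bar pL-O(\eps\lambda)\ge F_Y(p)-O(\eps\lambda).
\]
This and its mirror image give the first assertion.

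The pairs $(\e\Delta_+(x_W),\e\Delta_-(x_W))$ with $\e x_W=p$ form a compact convex set. By the minimax theorem there is an $\alpha$ for which $R(p)-\alpha I_Y(p)-\bar\alpha I_Z(p)$ is the value at $p$ of the upper concave envelope of $\alpha\Delta_++\bar\alpha\Delta_-$.

Take a supporting line of this envelope at $p$. It is nonnegative on $\cI$ and its value at $p$ is $O(\eps L)$, so its slope is $O(\eps L)$. Raising it by $O(\eps^2L)$ makes it nonnegative at $0$ and $1$. The raised line is $\ell$.
\end{proof}

The next fact says that side information which hardly changes $f_Y$ also hardly changes $\kappa$, even on a rare event.

\begin{fact}
\label{fa:stable}
Let $S$ be a binary random variable and let $\cG\subseteq\cF$ be $\sigma$-fields. Put $x=\p(S=1|\cF)$ and $x^1=\p(S=1|\cG)$. For every $\{0,1\}$-valued random variable $G\le\one\{S=0\}$,
\[
\nu_0\,\e\big[G\,|\kappa(x)-\kappa(x^1)|\big]\le\nu_0\,\e G+\e f_Y(x^1)-\e f_Y(x).
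\]
\end{fact}

\begin{proof}
Generate $Y$ from $S$ with fresh noise. Then $\e f_Y(x^1)-\e f_Y(x)$ is the expected divergence of the law of $S$ given $(\cF,Y)$ from its law given $(\cG,Y)$.

On $\{Y=1\}$ these laws give $S=0$ the probabilities $u=e^{-\kappa(x)}$ and $v=e^{-\kappa(x^1)}$. Since $\bar u\ln(\bar u/\bar v)\ge v-u$, when $u>0$ the divergence is at least
\[
u\ln\frac uv-u+v=u\,\varphi(w),\qquad\text{where } w=\kappa(x^1)-\kappa(x),\quad \varphi(w)=w-1+e^{-w}.
\]
Also $\p(Y=1|\cF)\,u=\nu_0\bar x$. Thus
\[
\e f_Y(x^1)-\e f_Y(x)\ge\nu_0\,\e[\one\{S=0\}\varphi(w)].
\]
The fact follows from $\varphi(w)\ge\max\{0,|w|-1\}$.
\end{proof}

\subsection{Interpolation between the receivers}

Fix a code of length $n$. Its messages $M_1,M_2$ are independent and $X^n$ is a function of them. By Fano's inequality it is enough to bound $R=\frac1nH(M_1,M_2)$ for codes with
\begin{equation}
\label{eq:fano}
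H(M_1|Y^n)\le n\eps^2,\qquad H(M_2|Z^n)\le n\eps^2 .
\end{equation}
Let $p=\frac1n\sum_j\p(S_j=1)$. Then $R\le I_S(p)+2\eps^2\le h(p)+2\eps^2$, whereas $R^*\ge\ln2-O(\eps L)$ by Claim \ref{cl:dual}. So $R\le R^*$ unless
\begin{equation}
\label{eq:good}
p\in[\tfrac13,\tfrac23]\quad\text{and}\quad R\ge R(p).
\end{equation}
We assume \eqref{eq:good}, and take $\alpha$ and $\ell$ from Claim \ref{cl:dual}.

For $s,t\ge0$ with $s+t\le1$, define an observation $O$ as follows. Independently for each position $j$, it shows $Y_j$ with probability $s$, $Z_j$ with probability $t$, and $S_j$ otherwise. It also says which of the three is shown. Set
\[
a(s,t)=\tfrac1nH(M_1,M_2|O),\quad b(s,t)=\tfrac1nH(M_2|M_1,O),\quad c(s,t)=\tfrac1nH(M_1|M_2,O).
\]
Thus $a-b-c=\frac1nI(M_1;M_2|O)$. Let $O_{\setminus j}$ be $O$ without position $j$, and put
\[
\beta_j=\p(S_j=1|M_1,O_{\setminus j}),\qquad\gamma_j=\p(S_j=1|M_2,O_{\setminus j}).
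\]
Both lie in $\cI$. We write $\av$ for expectation combined with averaging over $j$, and then omit the index. For example, $\av\beta=\av\gamma=p$.

\begin{claim}
\label{cl:der}
We have
\[
\partial_sb=\av F_Y(\beta),\quad\partial_tb=\av F_Z(\beta),\quad\partial_sc=\av F_Y(\gamma),\quad\partial_tc=\av F_Z(\gamma).
\]
These four derivatives are nondecreasing in $s$ and in $t$. The $s$-derivatives of $a,b,c$ lie in $[0,F_Y(p)]$, and their $t$-derivatives lie in $[0,F_Z(p)]$.
\end{claim}

\begin{proof}
If each position has its own pair $(s_j,t_j)$, then $b$ is affine in each pair. Showing $Y_j$ in place of $S_j$ increases $nb$ by
\[
I(M_2;S_j|M_1,O_{\setminus j})-I(M_2;Y_j|M_1,O_{\setminus j}).
\]
Since $X_j$ is a function of the messages, $M_2$ can be replaced by $X_j$ in both terms. The difference is then $\e F_Y(\beta_j)$. The other derivatives are computed in the same way, using $\p(S_j=1|O_{\setminus j})$ for $a$.

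Increasing $s$ or $t$ degrades the observation. The remaining assertions therefore follow from Jensen's inequality and Observation \ref{ob:est}(d).
\end{proof}

We have $nR=I(X^n;Y^n)+H(M_1,M_2|Y^n)$, and likewise for $Z$. So \eqref{eq:fano} gives
\begin{equation}
\label{eq:start}
R\le I_Y(p)+b(1,0)+\eps^2,\qquad R\le I_Z(p)+c(0,1)+\eps^2 .
\end{equation}
It also gives $b(0,r)\le\eps^2$ and $c(r,0)\le\eps^2$ for $r\in[0,1]$, and $a(0,0)\le2\eps^2$. Integrating along the segment $s+t=r$, we get
\begin{equation}
\label{eq:path}
b(r,0)\le\eps^2+\int_0^r(\partial_sb-\partial_tb)(s,r-s)\,ds,\quad
c(0,r)\le\eps^2+\int_0^r(\partial_tc-\partial_sc)(s,r-s)\,ds .
\end{equation}
Define
\[
\Sigma(s,t)=(F_Y(p)-\partial_sb)+\partial_tb+(F_Z(p)-\partial_tc)+\partial_sc .
\]
Each of its four terms is nonnegative.

\begin{claim}
\label{cl:near}
For all $(s,t)$ we have $(a-b-c)(s,t)=O(\eps\lambda)$. For all $r\in[0,1]$ we have $\int_0^r\Sigma(s,r-s)\,ds=O(\eps\lambda)$.
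\end{claim}

\begin{proof}
By \eqref{eq:good} and Claim \ref{cl:dual}, $R\ge I_S(p)-O(\eps\lambda)$. With \eqref{eq:start} this gives $b(1,0)\ge F_Y(p)-O(\eps\lambda)$. By Claim \ref{cl:der},
\[
b(s,t)\ge b(s,0)\ge sF_Y(p)-O(\eps\lambda).
\]
The mirror image is $c(s,t)\ge c(0,t)\ge tF_Z(p)-O(\eps\lambda)$. On the other hand, $a(s,t)\le sF_Y(p)+tF_Z(p)+2\eps^2$. This proves the first assertion. For the second, insert the lower bounds on $b(r,0)$ and $c(0,r)$ in \eqref{eq:path} and add.
\end{proof}

We now define the overlap at a point $(s,t)$. Let
\[
G_j=\one\{S_j=0,\ \gamma_j\ge L^{-2}\},\qquad\rho=\av G,\qquad\Omega_Y(s,t)=\nu_0\,\av\big[G(\kappa(\beta)+1)\big].
\]
So $G_j$ marks a zero that could plausibly be a one when $M_2$ is known. The weight $\kappa(\beta_j)$ measures how plausibly it could also be a one when $M_1$ is known. Let $G'_j=\one\{S_j=1,\ \bar\beta_j\ge L^{-2}\}$, $\rho'$ and $\Omega_Z$ be the mirror images.

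\begin{claim}
\label{cl:single}
At every $(s,t)$,
\[
\alpha(\partial_sb-\partial_tb)+\bar\alpha(\partial_tc-\partial_sc)\le\ell(p)+\Omega_Y+\Omega_Z+O(\eps/L).
\]
\end{claim}

\begin{proof}
The left side is $\alpha\,\av\Delta(\beta)-\bar\alpha\,\av\Delta(\gamma)$. Let $B$ be the event $\{\bar\beta\ge L^{-2}\}$. Outside $B$ we have $\Delta(\beta)\le f_Y(\beta)=O(\eps/L)$. Since $\p(S=0|\beta)=\bar\beta$,
\[
\av[\one_B\,\alpha\Delta(\beta)]=\av\Big[\one_B\one\{S=0\}\frac{\alpha\Delta(\beta)}{\bar\beta}\Big].
\]
Where $G=1$, bound the fraction by $f_Y(\beta)/\bar\beta\le\nu_0(\kappa(\beta)+1)$. Where $G=0$, bound it by $\ell_0+\ell_1\beta/\bar\beta$, using \eqref{eq:line}. We have $\av[\one\{S=0\}(1-G)]=\bar p-\rho$ and
\[
\av[\one_B\one\{S=0\}\beta/\bar\beta]=\av[\one_B\beta]=\rho'.
\]
As $\ell_0,\ell_1\ge0$, it follows that
\[
\alpha\,\av\Delta(\beta)\le\Omega_Y+\ell_0(\bar p-\rho)+\ell_1\rho'+O(\eps/L).
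\]
The mirror image is
\[
-\bar\alpha\,\av\Delta(\gamma)\le\Omega_Z+\ell_1(p-\rho')+\ell_0\rho+O(\eps/L).
\]
The terms in $\rho$ and $\rho'$ cancel when the two inequalities are added.
\end{proof}

\subsection{A code-dependent auxiliary receiver}

\begin{claim}
\label{cl:overlap}
Let $\eta>0$, $s+t+\eta\le1$ and $1\le m\le L$. Put
\[
\Gamma_Y(s,t)=\partial_s(b+c)(s+\eta,t)-\partial_s(b+c)(s,t).
\]
Then
\[
\Omega_Y(s,t)\le\frac{(a-b-c)(s+\eta,t)}{\eta m}+2\Gamma_Y(s,t)+O\Big(\frac{m\lambda}{L}\big(\partial_sc(s,t)+\eps\lambda\big)\Big).
\]
\end{claim}

\begin{proof}
\emph{Step 1: the construction.} Assign each position independently to one of four classes. With probability $s$ it shows $Y_j$, and with probability $t$ it shows $Z_j$. With probability $\eta$ it belongs to a set $P$. Otherwise it shows $S_j$. Let $T$ consist of the class assignment and all the symbols shown outside $P$.

Up to independent randomness, $(T,S_P)$ is the observation at $(s,t)$ and $(T,Y_P)$ is the observation at $(s+\eta,t)$. For $j\in P$, let $\beta_j,\gamma_j,G_j$ refer to $(T,S_P)$, and put
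\[
\beta^1_j=\p(S_j=1|M_1,T,Y_{P\setminus j}).
\]
In this proof $\av$ is taken conditionally on $j\in P$. This leaves the law of $(S_j,\beta_j,\gamma_j)$ unchanged. The expectation of a sum over $j\in P$ is $n'\av[\,\cdot\,]$, where $n'=\eta n$.

Let $\mu=m\nu_0$ and $\Xi=(M_1,M_2,T,S_P,Y_P)$. Given $\Xi$, draw independent bits $N_j$ for $j\in P$ with
\[
\p(N_j=1|\Xi)=\frac{\mu}{1-\nu_0}\,G_j(1-Y_j).
\]
The auxiliary receiver sees $T$ and the bits $J_j=Y_j+N_j$, $j\in P$. Given $(M_1,M_2,T,S_P)$, the pairs $(Y_j,N_j)$ are independent, and $N_j=1$ has probability $\mu G_j$. Also, $(J,N)$ and $(Y_P,N)$ determine each other.

Put $\tau=\lambda(\rho+L^{-3})$. Considering the cases $\rho\ge L^{-3}$ and $\rho<L^{-3}$ shows that $\rho\ln(1/\rho)=O(\tau)$.

\medskip
\emph{Step 2: three bounds on the extra errors.} By subadditivity and concavity,
\begin{equation}
\label{eq:HN}
H(N|T)\le n'h(\mu\rho)\le n'\mu\rho\ln\frac{e}{\mu\rho}\le n'\mu\big(\rho L+O(\tau)\big).
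\end{equation}
Next,
\[
H(N|\Xi)=n'\rho(1-\nu_0)\,h\Big(\frac{\mu}{1-\nu_0}\Big)\ge n'\mu\rho\ln\frac{1-\nu_0}{\mu}.
\]
Subtracting this from the third expression in \eqref{eq:HN} gives
\begin{equation}
\label{eq:leak}
I(N;\Xi|T)=O(n'\mu\tau).
\end{equation}
Finally, we show that
\begin{equation}
\label{eq:both}
H(N|M_1,M_2,T,J)=O(n'\mu\tau).
\end{equation}
The left side is at most $n'H(N_j|X_j,J_j)$, where $j$ is a uniform position conditioned to lie in $P$. There are three cases.
\begin{itemize}
\item Given $X_j=1$, the probability of $N_j=1$ is at most $\mu k_1$. This case contributes at most $h(\mu\eps)=O(\mu\eps L)$.
\item If $X_j=0$ and $J_j=0$, then $N_j=0$. This case contributes nothing.
\item The event $\{X_j=0,J_j=1\}$ has probability at most $k_0+\nu_0+\mu\le3L^2\mu$. Its part with $N_j=1$ has probability at most $\mu\rho$. Since $v\,h(u/v)\le u\ln(ev/u)$, this case contributes at most $\mu\rho\ln(3eL^2/\rho)$.
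\end{itemize}
Each contribution is $O(\mu\tau)$, which proves \eqref{eq:both}.

\medskip
\emph{Step 3: one message does not locate the extra errors.} For $j\in P$ let
\[
\cF_j=(M_1,T,Y_{P\setminus j},N_{P\setminus j}),\qquad\beta'_j=\p(S_j=1|\cF_j).
\]
Given $\cF_j$, the event $\{N_j=1\}$ has probability at most $\mu(1-\beta'_j)$. The event $\{J_j=1,N_j=0\}$ has probability at least $\beta'_j$. Therefore
\[
-\ln\p(N_j=1|\cF_j,J_j=1)\ge\ln\Big(1+\frac{\beta'_j}{\mu(1-\beta'_j)}\Big)\ge\kappa(\beta'_j)-\ln m .
\]
The entropy $H(N|M_1,T,J)$ is at least the sum over $j\in P$ of the entropies of $N_j$ given $(\cF_j,J_j)$. In each of these, keep only the contribution of the outcome $N_j=1$. As $\ln m\le\lambda$, this gives
\begin{equation}
\label{eq:locate}
H(N|M_1,T,J)\ge n'\mu\big(\av[G\kappa(\beta')]-O(\tau)\big).
\end{equation}

\medskip
\emph{Step 4: replacing $\beta'$ by $\beta$.} Given $S_j$, the symbol $Y_j$ is independent of $\cF_j$. Hence
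\begin{align*}
n'\av f_Y(\beta')&\ge H(S_P|M_1,T,Y_P,N)\\
&\ge H(S_P|M_1,T,Y_P)-O(n'\mu\tau)\\
&\ge n'\av f_Y(\beta)-O(n'\mu\tau).
\end{align*}
The first inequality is subadditivity, and the second follows from \eqref{eq:leak}. The third uses the chain rule and then conditions each $S_j$ on all of $S_{P\setminus j}$.

By Claim \ref{cl:der} and Observation \ref{ob:est}(d),
\[
\av f_Y(\beta^1)-\av f_Y(\beta)=\partial_sb(s+\eta,t)-\partial_sb(s,t)=:\Gamma_b .
\]
So $\av f_Y(\beta^1)-\av f_Y(\beta')\le\Gamma_b+O(\mu\tau)$.

The posterior $\beta_j$ does not change if $Y_{P\setminus j}$ is added to its conditioning. Thus both $\beta_j$ and $\beta'_j$ are conditioned on more than $\beta^1_j$ is. Applying Fact \ref{fa:stable} to the pairs $(\beta_j,\beta^1_j)$ and $(\beta'_j,\beta^1_j)$ gives
\[
\nu_0\av[G\kappa(\beta')]\ge\nu_0\av[G\kappa(\beta)]-2\nu_0\rho-2\Gamma_b-O(\mu\tau).
\]
Since $\nu_0\rho\le\mu\tau$, inequality \eqref{eq:locate} becomes
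\begin{equation}
\label{eq:one}
H(N|M_1,T,J)\ge n'm\big(\Omega_Y-2\Gamma_b-O(\mu\tau)\big).
\end{equation}

Steps 3 and 4 apply equally with $M_2$, $\gamma$ and $c$ in place of $M_1$, $\beta$ and $b$, keeping the same $G$, $N$ and $J$. Where $G=1$ we have $\kappa(\gamma)\ge L-3\lambda$. With $\Gamma_c=\Gamma_Y-\Gamma_b$ we obtain
\begin{equation}
\label{eq:two}
H(N|M_2,T,J)\ge n'm\big(\nu_0\rho L-2\Gamma_c-O(\mu\tau)\big).
\end{equation}

\medskip
\emph{Step 5: the mutual information between the messages.} Since $(J,N)$ determines $Y_P$, inequality \eqref{eq:HN} gives
\[
H(M_1,M_2|T,J)\le n\,a(s+\eta,t)+n'\mu\big(\rho L+O(\tau)\big).
\]
By the chain rule, \eqref{eq:leak} and \eqref{eq:both},
\begin{align*}
H(M_2|M_1,T,J)&=H(N|M_1,T,J)+H(M_2|M_1,T,Y_P,N)-H(N|M_1,M_2,T,J)\\
&\ge H(N|M_1,T,J)+n\,b(s+\eta,t)-O(n'\mu\tau).
\end{align*}
In the same way,
\[
H(M_1|M_2,T,J)\ge H(N|M_2,T,J)+n\,c(s+\eta,t)-O(n'\mu\tau).
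\]
Subtract the last two bounds from the first and use \eqref{eq:one} and \eqref{eq:two}. The two terms $n'\mu\rho L$ cancel, leaving
\[
0\le I(M_1;M_2|T,J)\le n\,(a-b-c)(s+\eta,t)-n'm\big(\Omega_Y-2\Gamma_Y-O(\mu\tau)\big).
\]

It remains to estimate $\mu\tau=m\lambda\nu_0(\rho+L^{-3})$. By Observation \ref{ob:est},
\[
\nu_0\rho\,(L-3\lambda)\le\av f_Y(\gamma)\le\partial_sc(s,t)+O(\eps\lambda).
\]
Hence $\mu\tau=O\big(\frac{m\lambda}L(\partial_sc(s,t)+\eps\lambda)\big)$, and the claim follows.
\end{proof}

The mirror image of Claim \ref{cl:overlap} bounds $\Omega_Z$ in terms of $\partial_tb$ and
\[
\Gamma_Z(s,t)=\partial_t(b+c)(s,t+\eta)-\partial_t(b+c)(s,t).
\]

\subsection{Proof of Theorem \ref{th:main}}
\label{se:end}

Choose
\[
D=\big\lfloor(L/\lambda)^{1/4}\big\rfloor,\qquad\eta=D^{-2},\qquad m=D^3 .
\]
For $0\le w\le1/D$, let $\sigma_w$ be the segment
\[
\sigma_w=\{(u-w,\ 1-u-w):\ 1/D\le u\le1-1/D\}.
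\]
It lies on the line $s+t=1-2w$. Integrals over it are taken with respect to $u$.

Let $Q=(\partial_s+\partial_t)(b+c)$ and $\Phi(w)=\int_{\sigma_w}Q$. By Claim \ref{cl:der}, $\Phi$ is nonincreasing. Since $|Q-F_Y(p)-F_Z(p)|\le\Sigma$, Claim \ref{cl:near} gives $\Phi(0)-\Phi(1/D)=O(\eps\lambda)$. So one of the $D$ values $w\in\{\eta,2\eta,\dots,D\eta\}$ satisfies
\[
\Phi(w-\eta)-\Phi(w)=O(\eps\lambda/D).
\]
Fix this $w$. On $\sigma_w$, the monotonicity of the derivatives gives
\[
\Gamma_Y+\Gamma_Z\le Q(s+\eta,t+\eta)-Q(s,t).
\]
Hence $\int_{\sigma_w}(\Gamma_Y+\Gamma_Z)=O(\eps\lambda/D)$.

Now integrate Claim \ref{cl:overlap} and its mirror image over $\sigma_w$. Using Claim \ref{cl:near} and $\partial_sc+\partial_tb\le\Sigma$, we get
\begin{equation}
\label{eq:small}
\int_{\sigma_w}(\Omega_Y+\Omega_Z)=O\Big(\frac{\eps\lambda}{\eta m}+\frac{\eps\lambda}{D}+\frac{m\eps\lambda^2}{L}\Big)=O\Big(\frac{\eps\lambda}{D}\Big).
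\end{equation}

Put $\Theta=\alpha F_Y(p)+\bar\alpha F_Z(p)$. By Claim \ref{cl:dual},
\[
\Theta=I_S(p)-\alpha I_Y(p)-\bar\alpha I_Z(p)\le\ell(p)+I_S(p)-R(p)\le\ell(p)+O(\eps\lambda).
\]
With $r=1-2w$, Claim \ref{cl:der} and \eqref{eq:path} give
\[
\alpha\,b(1,0)+\bar\alpha\,c(0,1)\le2w\Theta+\eps^2+\int_0^r\big[\alpha(\partial_sb-\partial_tb)+\bar\alpha(\partial_tc-\partial_sc)\big](s,r-s)\,ds .
\]
The part of the path outside $\sigma_w$ has length $2/D-2w$, and there we bound the integrand by $\Theta$. On $\sigma_w$ we use Claim \ref{cl:single} and \eqref{eq:small}. The result is
\[
\alpha\,b(1,0)+\bar\alpha\,c(0,1)\le\frac2D\,\Theta+\Big(1-\frac2D\Big)\ell(p)+O\Big(\frac{\eps\lambda}{D}\Big)\le\ell(p)+O\Big(\frac{\eps\lambda}{D}\Big).
\]
Finally, average the two inequalities in \eqref{eq:start} with weights $\alpha$ and $\bar\alpha$, and apply \eqref{eq:value}:
\[
R\le R(p)+O\Big(\frac{\eps\lambda}{D}\Big)\le R^*+O\big(\eps\lambda^{5/4}L^{-1/4}\big).
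\]
This proves Theorem \ref{th:main}. \qed

\begin{remark}
Apply Bound \ref{bd:inner} to $n$ uses of a channel covered by Theorem \ref{th:main}. We obtain
\[
I(U;Y^n)+I(V;Z^n)-I(U;V)\le n\big(R^*+K\eps\lambda^{5/4}L^{-1/4}\big)
\]
for every $n$ and every Markov chain $(U,V)\to X^n\to(Y^n,Z^n)$. The left side is the $n$-letter version of the expression bounded in \cite{jon09}.
\end{remark}

\section{Sum-rate evaluations for the low-noise BSSC}

We now prove Corollary \ref{co:bssc}. For BSSC$(\eps)$ we can take $S=X$ and $\nu_0=\nu_1=\eps$. Then
\[
\Delta(x)=f_Y(x)-f_Y(\bar x)=-\Delta(\bar x).
\]
Define
\[
I_0=I_Y(\tfrac12)=I_Z(\tfrac12),\qquad d=\max_x\Delta(x),\qquad d'=\sup_{x<1}\frac{\Delta(x)}{\bar x}.
\]
By concavity and symmetry, $I_Y(p)+I_Z(p)\le2I_0$ for every $p$.

\begin{claim}
\label{cl:asym}
As $\eps\to0$,
\[
I_0=\ln2-\frac\eps2(L+1)+o(\eps),\qquad d=\eps\big(L-\ln(2L)\big)+o(\eps),\qquad d'=\eps(L-\ln L)+o(\eps).
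\]
The supremum $d'$ is attained to within $o(\eps)$ at $x=1/L$.
\end{claim}

\begin{proof}
The first formula follows from $I_0=\ln2-f_Y(\frac12)$. For the other two we consider three ranges of $x$.

For $\frac12\le x<1$,
\[
\Delta''(x)=(1-\eps)\Big[\frac1{\bar x(x+\eps\bar x)}-\frac1{x(\bar x+\eps x)}\Big]\ge0 .
\]
Since $\Delta(\frac12)=\Delta(1)=0$, we have $\Delta\le0$ on $[\frac12,1]$.

For $x\le L^{-2}$, we have $\Delta(x)/\bar x\le\eps(\kappa(x)+1)\le\eps(L-2\ln L+2)$. This is smaller than both claimed values.

For $L^{-2}\le x\le\frac12$, put $r=x/\bar x$. Expanding $f_Y$ gives, uniformly in $x$,
\[
\frac{\Delta(x)}{\eps}=(1-2x)(L+1)+\ln r+o(1),\qquad
\frac{\Delta(x)}{\eps\bar x}=(1-r)(L+1)+(1+r)\ln r+o(1).
\]
The main term of the first expression is concave. It is largest where $x\bar x=1/(2L+2)$, and there it equals $L-\ln(2L)+o(1)$. The main term of the second is at most
\[
(1-r)(L+1)+\ln r\le L-\ln(L+1),
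\]
and at $x=1/L$ it equals $L-\ln L+o(1)$.
\end{proof}

\subsection{Marton's inner bound}

Averaging the two terms in \eqref{eq:Rp} gives $R^*\le I_0+d/2$. Equality holds when $x_W$ is uniform on $\{x^*,1-x^*\}$, where $x^*$ maximizes $\Delta$. By Claim \ref{cl:asym},
\[
R^*=I_0+\frac d2=\ln2-\frac\eps2\ln(2eL)+o(\eps).
\]
By Theorem \ref{th:main}, the sum capacity has the same expansion.

\subsection{The UV outer bound}

Let $p=\p(X=1)$ and $x_U=\p(X=1|U)$. Then
\[
I(U;Y)+I(X;Z|U)=I_Y(p)+\e\Delta(x_U)\le I_Y(p)+d'\bar p .
\]
Averaging this with its mirror image gives $R_{UV}\le I_0+d'/2$.

In the other direction, let $p=\frac12$ and let $x_U$ take the values $1/L$ and $1$. Let $V$ be the mirror image of $U$, conditionally independent of $U$ given $X$. Both sum-rate constraints then equal $I_0+d'/2+o(\eps)$. The terms $I(U;Y)$ and $I(V;Z)$ tend to $\ln2$, so the individual constraints are inactive at $R_1=R_2$. Thus
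\[
R_{UV}=I_0+\frac{d'}2+o(\eps)=\ln2-\frac\eps2\ln(eL)+o(\eps).
\]
This completes the proof of Corollary \ref{co:bssc}.

\section*{Conclusion}

For broadcast channels with a binary input, binary outputs and crossover probabilities at most $\eps$, randomized time division achieves the sum capacity up to $o(\eps)$. For the BSSC this answers the question of \cite{jon09} in the low-noise limit: the weak bound is the outer one. Our argument needs a single error to carry many nats, and it tolerates a small residual dependence between the messages. Both features would have to be removed for this method to decide whether $C=R^*$ for BSSC$(\frac12)$.

\end{document}
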